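# Provable Escape and Recurrence of Vertex-Reinforced Random Walks Without Traps

Claude

*Autonomous unpublished manuscript*

## Abstract

The linearly vertex-reinforced random walk (VRRW) is known for getting trapped near stable equilibria. Benaïm and Tarrès (2011) observed that some weighted graphs have no such equilibrium, and predicted that the walk on $\mathbb Z$ with strictly monotone edge weights is transient. We prove this prediction. Under a mild regularity condition we also locate the walk up to a bounded error. For weights $\lambda^x$ with $\lambda>1$, its position at time $n$ is $\log\log n/\log\frac{\lambda}{\lambda-1}+O(1)$. Finally, we show that the absence of stable equilibria does not force transience in general. We construct an infinite, locally finite weighted graph with no stable equilibrium on which the walk almost surely visits every vertex infinitely often.

## 1 Introduction

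A VRRW moves to a neighbor with probability proportional to a fixed edge weight times that neighbor's visit count. Its theory is mostly about localization, in which the walk settles on a finite set around a stable equilibrium.

Benaïm and Tarrès [2, Section 1] pointed out cases that this theory does not reach. On $\mathbb Z$ with strictly monotone edge weights there is no stable equilibrium, and they stated their belief that the walk is then transient. This raises two questions. Is the belief correct? Does the absence of stable equilibria always imply transience? We answer yes to the first and no to the second.

The walk is related to the analysis of Transformers by Yang, Tanaka and Hu [11]. At a word $x$, their neighbor attention head weights each neighboring word in proportion to its count in the context. If the next word is sampled from this head and appended to the context, the text is a VRRW. A symmetric attention score supplies the edge weights.

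Their method is to take two limits in turn, first along the context and then across layers. Our argument has a similar shape, with layers of the graph in place of layers of the network.

1. **Context-wise process.** At a fixed vertex, the logarithm of the count equals the adjacency operator applied to a latent vector, up to a bounded error. The long-time limit gives a deterministic constraint on this vector (Theorem 1).
2. **Layer-wise process.** The constraint passes from one layer to the next. A gap between consecutive weights rules out each layer in turn, and the product of the per-layer factors gives the speed (Theorems 2 and 3).

Our contributions are:

1. a proof of the Benaïm–Tarrès prediction for every strictly monotone weight sequence;
2. the position of the walk up to an additive constant;
3. what is, to our knowledge, the first infinite graph with symmetric weights on which linear VRRW is recurrent.

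Section 2 reviews earlier work, and Section 3 fixes notation. Sections 4 and 5 state the results, Section 6 interprets them, and Section 7 lists what remains open. The proofs are in the appendices.

## 2 Background

**Localization.** Pemantle [6] introduced VRRW. With unit weights on $\mathbb Z$, its range is finite (Pemantle and Volkov [7]), and it eventually stays on five sites (Tarrès [8]). Volkov [10] proved localization with positive probability on a large class of graphs, and almost surely on trees of bounded degree. Benaïm and Tarrès [2] treated symmetric weights near strictly stable equilibria.

**Walks without traps.** Recurrence on $\mathbb Z$ is known for sufficiently weak sublinear reinforcement [3, 12]. These results concern constant edge weights. Walks among increasing conductances inherit transience from the initial network when the conductances are deterministic [5]. That theorem does not apply to VRRW, whose conductances depend on its path.

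**Borrowed tools.** The order of the two limits and the layer-by-layer control of a ratio have analogues in [11]. Its theorems assume a stationary external input, so we do not invoke them. We use three ideas from elsewhere.

- The martingale in Theorem 1(i) is standard for VRRW [7, 8, 9].
- The coupling in Lemma 7 follows the monotone couplings of Tarrès [8, 9] and of Holmes and Salisbury [4].
- The resistance supermartingale in Appendix B.3 is of the kind used in [1]. Its conductances are the empirical version of the reweighted adjacency matrix of [11].

## 3 Preliminaries

Graphs are connected, locally finite and without loops. The weights satisfy $a_{ij}=a_{ji}>0$ when $i\sim j$, and vanish otherwise. We write $\overline a_i$ and $\underline a_i$ for the largest and smallest weights of an edge at $i$. On a path labelled by integers, $a_x$ means $a_{x,x+1}$. Constants in almost sure statements may be random.

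### 3.1 The Walk

We use the standard initial count of one. Put
$$Z_i(n)=1+\#\{0\le k\le n:X_k=i\},\qquad N_i(n)=\sum_j a_{ij}Z_j(n).$$
The VRRW, with natural filtration $(\mathcal F_n)$, is defined by
$$\mathbb P(X_{n+1}=j\mid\mathcal F_n)=\frac{a_{X_nj}Z_j(n)}{N_{X_n}(n)}.$$
It is *transient* if it visits every vertex finitely often, and *recurrent* if it visits every vertex infinitely often. On graphs containing $\mathbb Z$ we take $X_0=0$.

We use the following theorem of Volkov [10]: **with unit weights on a tree of bounded degree, VRRW almost surely has finite range.**

### 3.2 Equilibria

A finitely supported probability vector $u$ is an *equilibrium* if $(au)_i=H:=u^\top au$ on its support. By [2, Lemma 1], it is *stable* exactly when both of the following hold:

- the matrix $(a_{ij}-2H)$, restricted to the support, is negative semidefinite;
- $(au)_j\le H$ off the support.

Stable equilibria have $H>0$. A stable equilibrium is *strictly stable* if the inequalities off the support are strict. In that case the range is finite with positive probability [2, Theorem 3].

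### 3.3 Methodology Outline

The usual analysis approximates the occupation measure by a differential equation. This requires mixing estimates, which are not available for an escaping walk. We instead use inequalities between neighboring vertices that hold however the walk divides its time. Their errors are logarithmic in the quantities we track, so they become summable across layers.

## 4 Context-wise Convergence

**Definition 1.** The *latent representation* of the walk and its image under the adjacency operator are
$$Y_i(n)=\sum_{k<n}\frac{\mathbb 1_{\{X_k=i\}}}{N_i(k)},\qquad S_j(n)=\sum_i a_{ij}Y_i(n).$$
A vertex $i$ is *settled* if $Y_i(\infty)<\infty$. We put $e_j=\sup_n|\log Z_j(n)-S_j(n)|$.

**Theorem 1.** On every weighted graph the following hold.

(i) $\mathbb E e_j^2\le16$ for every $j$. In particular, almost surely, a vertex is visited infinitely often if and only if it has an unsettled neighbor.

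(ii) Almost surely, the set $I$ of unsettled vertices satisfies
$$\sum_{l\in I}\frac{a_{il}}{\overline a_l}\ge1\qquad\text{for every }i\in I.\tag{1}$$

Thus the walk is transient whenever no nonempty set satisfies (1).

The support of a stable equilibrium also satisfies (1), because $\overline a_lu_l\le H$ for every $l$. The difference is that $I$ may be infinite.

## 5 Layer-wise Convergence

On $\mathbb Z$ we may assume by reflection that the weights increase.

**Definition 2.** For strictly increasing weights, put
$$r_x=\frac{a_{x-1}}{a_x},\qquad \kappa_x=\frac1{1-r_x},\qquad \Pi_x=\prod_{y=1}^x\kappa_y.$$
The weights are *regular* if $\inf_{x\ge1}r_x>0$ and $\log\kappa_x=O(x^\gamma)$ as $x\to+\infty$ for some $\gamma\ge1$.

### 5.1 Main Results

**Theorem 2.** For all strictly increasing positive weights on $\mathbb Z$, almost surely $X_n\to+\infty$.

**Theorem 3.** If the weights are also regular, then almost surely
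$$\lim_{x\to\infty}\ \lim_{n\to\infty}\frac{a_xY_x(n)}{\Pi_{x+1}}\quad\text{exists and lies in }(0,\infty),$$
and
$$X_n=\min\{x\ge1:\Pi_x\ge\log n\}+O(1).$$

Three examples follow.

| $a_x$ for large $x$ | Position $X_n$ |
|---|---|
| $\lambda^x$ with $\lambda>1$ | $\log\log n\,/\log\frac{\lambda}{\lambda-1}+O(1)$ |
| $x$ | $(1+o(1))\log\log n\,/\log\log\log n$ |
| $2-2^{-x}$ | $\sqrt{2\log_2\log n}+O(1)$ |

**Theorem 4.** There is an infinite, locally finite weighted graph that has no stable equilibrium and on which VRRW is almost surely recurrent.

## 6 Discussion of the Results

### 6.1 Why Is the Escape Doubly Logarithmic?

The following picture is informal and is not used in the proofs. Suppose that the walk starts oscillating on the edge $\{x-1,x\}$ when $\log n=s$. By the time $\log n=s'$, the log-count of $x+1$ has grown to about $(s'-s)/r_x$. That vertex takes over when its log-count reaches $s'$, which happens at $s'=\kappa_xs$. So each step forward multiplies $\log n$ by $\kappa_x$.

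### 6.2 Does a Heaviest Edge Always Trap the Walk?

Benaïm and Tarrès [2, Example 2] proposed that on a triangulated ladder the walk can be transient even though one edge is strictly heaviest. This phenomenon does occur.

**Proposition 5.** On $\{0,1,2,\dots\}$, let $i\sim j$ when $1\le|i-j|\le2$. Put $a_{01}=a_{12}=4$ and $a_{02}=5$. For adjacent $i<j$ with $j\ge3$, put $a_{ij}=w_j$, where $4.8=w_3<w_4<\dots<4.9$. Then VRRW is almost surely transient.

Our weights differ from theirs. Appendix D shows that the matrix displayed in their example generically does have traps.

### 6.3 How Can the Walk Come Back?

The graph in Theorem 4 is a line with increasing weights and a sparse sequence of light chords. Each chord leads from far on the right to a vertex far on the left that carries many leaves. The leaves hold the walk until the count of that vertex exceeds all earlier counts. The walk then climbs the line again, passes the old chords, and falls through the next one.

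## 7 Summary

VRRW with strictly monotone weights on $\mathbb Z$ is transient, and for regular weights its position is determined up to a bounded error. On general graphs, the absence of stable equilibria is compatible with recurrence.

Our recurrent graph has unbounded degree, and we do not know whether a bounded-degree example exists. We have also not determined the speed for irregular weights.

## References

1. G. Amir, I. Benjamini, O. Gurel-Gurevich and G. Kozma. Random walk in changing environment. *Stochastic Process. Appl.* 130, 2020.
2. M. Benaïm and P. Tarrès. Dynamics of vertex-reinforced random walks. *Ann. Probab.* 39:2178–2223, 2011. arXiv:0809.2739v4.
3. J. Chen and G. Kozma. Vertex-reinforced random walk on $\mathbb Z$ with sub-square-root weights is recurrent. *C. R. Math.* 352, 2014.
4. M. Holmes and T. Salisbury. A combinatorial result with applications to self-interacting random walks. *J. Combin. Theory Ser. A* 119, 2012.
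5. R. Li and J. Park. Recurrence and transience of random walks in monotonically changing environments. arXiv:2609.28848.
6. R. Pemantle. Vertex-reinforced random walk. *Probab. Theory Related Fields* 92:117–136, 1992.
7. R. Pemantle and S. Volkov. Vertex-reinforced random walk on $\mathbb Z$ has finite range. *Ann. Probab.* 27:1368–1388, 1999.
8. P. Tarrès. Vertex-reinforced random walk on $\mathbb Z$ eventually gets stuck on five points. *Ann. Probab.* 32:2650–2701, 2004.
9. P. Tarrès. Localization of reinforced random walks. arXiv:1103.5536.
10. S. Volkov. Vertex-reinforced random walk on arbitrary graphs. *Ann. Probab.* 29:66–91, 2001.
11. Y. Yang, H. Tanaka and W. Hu. Provable low-frequency bias of in-context learning of representations. arXiv:2507.13540.
12. *Recurrence of vertex-reinforced random walk on $\mathbb Z$.* arXiv:2612.44698.

## A Proofs for Context-wise Convergence

### A.1 Exposed Times

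Call a time $t$ *exposed* for $i$ if $X_t=i$ and
$$Z_j(t)\le Z_i(t)\bigl(1+\log Z_i(t)\bigr)^2\quad\text{for all }j\sim i.$$
Let $t_i(n)$ be the last exposed time for $i$ that is at most $n$, or $0$ if there is none.

**Lemma 6.** Let $j\sim i$ and $t=t_i(n)$. Then:

(a) $Y_i(n)\le Y_i(t)+2/\underline a_i$;

(b) $S_j(t)\le S_i(t)+2\log(1+S_i(t))+3e_i+e_j$;

(c) $a_{ij}Y_i(n)\le S_i(n)+2\log(1+S_i(n))+3e_i+e_j+2\overline a_i/\underline a_i$.

*Proof.* Time $t$ contributes at most $1/\underline a_i$ to $Y_i$. The later visits to $i$ before $n$ are not exposed, and they have distinct counts $Z_i=m\ge2$. Together they contribute at most
$$\frac1{\underline a_i}\sum_{m\ge2}\frac1{m(1+\log m)^2}\le\frac1{\underline a_i}.$$
This proves (a).

Part (b) is trivial when $t=0$. Otherwise, take logarithms in the definition of an exposed time and use $\log(1+S_i+e_i)\le\log(1+S_i)+e_i$.

Part (c) follows from (a), (b), the inequality $a_{ij}Y_i(t)\le S_j(t)$, and the monotonicity of $S_i$. ∎

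### A.2 Proof of Theorem 1

(i) By the definition of the walk,
$$S_j(n+1)-S_j(n)=\frac{\mathbb P(X_{n+1}=j\mid\mathcal F_n)}{Z_j(n)}.\tag{2}$$
Hence
$$M_n=\sum_{k<n}\frac{\mathbb 1_{\{X_{k+1}=j\}}}{Z_j(k)}-S_j(n)$$
is a martingale, and $\mathbb EM_n^2\le\sum_{m\ge1}m^{-2}<2$.

The sum in $M_n$ equals $\sum_{m=Z_j(0)}^{Z_j(n)-1}1/m$, which is within $1$ of $\log Z_j(n)$. Doob's inequality gives $\|e_j\|_2\le1+\sqrt8<4$.

(ii) Work on the event that every $e_j$ is finite, and let $i\in I$. Put $t=t_i(n)$ and $s=S_i(t)$, and let $n\to\infty$. Lemma 6(a) gives $Y_i(t)\to\infty$, and then (c) gives $s\to\infty$.

For $l\sim i$, apply (c) to a heaviest edge at $l$, and then apply (b) at $i$. This gives $\overline a_lY_l(t)\le s+O(\log s)$. Settled neighbors contribute $O(1)$ to $s$, so
$$s=\sum_l a_{il}Y_l(t)\le s\sum_{l\in I}\frac{a_{il}}{\overline a_l}+O(\log s).$$
Dividing by $s$ proves (1). ∎

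## B Proofs for Layer-wise Convergence

A *pendant ray at $w$* is an infinite path starting at $w$ whose other vertices have degree two and differ from $X_0$.

### B.1 Proof of Theorem 2

**Lemma 7.** Let $w,w-1,w-2,\dots$ be a pendant ray with $a_{y-1}\le a_y$ for all $y<w$. Almost surely, only finitely many of its vertices are visited.

*Proof.* Let $X'$ be the VRRW with unit weights on this ray alone, started at $w$. Take independent uniform variables $U_{y,k}$ for $y<w$ and $k\ge1$. Each walk makes its $k$th departure from $y$ to the right exactly when $U_{y,k}$ is at most its conditional probability of doing so. The other steps of $X$ use independent randomness.

*Claim: if both walks make a $k$th departure from $y<w$ and $X'$ goes right, then so does $X$.*

We induct on the time at which $X'$ makes this departure. Compare the two walks at their $k$th visits to $y$. Let $\rho$ and $\rho'$ count their earlier right steps from $y$. The induction hypothesis gives $\rho\ge\rho'$. The walks have made $\rho+1$ and $\rho'+1$ steps from $y+1$ to $y$.

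We first show that $Z_{y+1}\ge Z'_{y+1}$. If $y+1=w$, then $X'$ has visited $w$ exactly $\rho'+1$ times, and the inequality follows. If $y+1<w$, suppose that $X$ has made fewer departures from $y+1$ than $X'$. By induction, each left departure of $X$ is matched by one of $X'$. The last departure of $X'$ is an additional left one. Thus $\rho'+1\ge\rho+2$, a contradiction.

Similarly, $Z_{y-1}\le Z'_{y-1}$. Otherwise each right departure of $X'$ from $y-1$ is matched by $X$, and the last departure of $X$ is an additional right one. This gives $k-1-\rho\ge k-\rho'$, again a contradiction.

Since $a_{y-1}\le a_y$, the walk $X$ is at least as likely as $X'$ to go right. This proves the claim.

By Volkov's theorem, $L=\min_nX'_n$ is finite. Suppose that $X$ first hits $L-1$ at a finite time $t$. Let $\ell_y$ count the steps of $X$ from $y$ to $y-1$ up to time $t$. Let $\ell'_y$ count all such steps of $X'$. Then $\ell'_L=0<\ell_L$.

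Suppose that $\ell'_z<\ell_z$ for $L\le z\le y$, where $y<w$. By the claim, $X'$ departs from each such $z$ fewer times than $X$ does by time $t$. Hence $X'$ eventually stays to the right of $y$, and it makes no more right steps from $y$ than $X$ does by time $t$. These two numbers of right steps are $\ell'_{y+1}$ and $\ell_{y+1}-1$. Therefore $\ell'_{y+1}<\ell_{y+1}$.

By induction, $X'$ departs finitely often from every vertex of $[L,w]$, which is impossible. So $X$ never hits $L-1$. ∎

*Proof of Theorem 2.* By Lemma 7 with $w=0$, the range is bounded below, and hence so is $I$. If $I$ had a smallest element $x$, then (1) would give $a_x/a_{x+1}\ge1$. Thus $I$ is empty, and every vertex is visited finitely often. It follows that $X_n\to+\infty$. ∎

### B.2 Growth at the Frontier

In this subsection, $w,w+1,\dots$ is a pendant ray with strictly increasing weights, and $r_*=\inf_{x>w}r_x>0$. We assume that the hitting time $T_x$ of each $x>w$ is almost surely finite. Put
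$$F_x=Z_x(T_{x+1}),\qquad f_x=\log F_x,\qquad \kappa_*=\frac1{1-r_*},\qquad C_0=1+\frac2{r_*}.$$
Every visit to $x>w$ follows a visit to one of its neighbors. Therefore
$$N_x\ge a_{x-1}(Z_{x-1}+Z_{x+1})\ge a_{x-1}Z_x.\tag{3}$$

**Lemma 8.** For $x>w$, $1<\kappa\le\kappa_x$ and $\beta\ge1$,
$$\mathbb P\Bigl(f_{x+1}\le\kappa\,(f_x-\log\kappa-2\log\beta)\ \Big|\ \mathcal F_{T_{x+1}}\Bigr)\le\frac{C_0}\beta.$$

*Proof.* Put $r=1-1/\kappa\le r_x$. By (2), the process
$$Z_{x+1}(n)\exp\bigl(S_{x+1}(T_{x+1})-S_{x+1}(n)\bigr),\qquad n\ge T_{x+1},$$
is a nonnegative supermartingale starting at $2$. With conditional probability at least $1-1/\beta$, it never exceeds $2\beta$.

Until $T_{x+2}$, the quantity $S_{x+1}$ increases only at departures from $x$. By (3), each increase is at most $1/(rZ_x)$. The total increase since $T_{x+1}$ is thus at most $r^{-1}\log(Z_x/F_x)$. On the event above, therefore,
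$$Z_x(n)\ge\frac{F_x\,Z_{x+1}(n)^r}{2\beta}\qquad\text{for }T_{x+1}\le n<T_{x+2}.\tag{4}$$

Consider a visit to $x+1$ before $T_{x+2}$ at which $Z_{x+1}=m$ and (4) holds. The probability of stepping to $x+2$ is at most
$$\frac{a_{x+1}}{a_xZ_x}\le\frac{2\beta}{r_*F_xm^r}.$$
Let $M=(F_x/(\kappa\beta^2))^\kappa$. Since $\sum_{1\le m\le M}m^{-r}\le\kappa M^{1/\kappa}$, these probabilities sum over $m\le M$ to at most $2/(r_*\beta)$. Hence $F_{x+1}\le M$ has conditional probability at most $C_0/\beta$. ∎

**Corollary 9.** Almost surely, $\liminf_x f_x/\kappa_*^x>0$. For regular weights on $\mathbb Z$, almost surely $\liminf_x f_{x+1}/\Pi_x>0$.

*Proof.* Put $\beta_j=2^{j+2}C_0$ and
$$K=1+\sum_{j\ge0}\kappa_*^{-j}(\log\kappa_*+2\log\beta_j).$$
Before $T_{x+1}$, each departure from $x$ goes left with probability at least $r_*/2$. Hence
$$\mathbb P(f_x\ge K\mid\mathcal F_{T_x})\ge(r_*/2)^{e^K}.$$

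On this event, apply Lemma 8 at each $x+j$ with parameters $\kappa_*$ and $\beta_j$. With conditional probability at least $1/2$, none of the exceptional events occurs. Summing the resulting inequalities gives $f_{x+j}\ge\kappa_*^j$ for every $j\ge0$.

So the conditional probability of the first assertion, given $\mathcal F_{T_x}$, is bounded below uniformly in $x$. Lévy's zero–one law shows that it holds almost surely.

Now apply Lemma 8 with $\kappa=\kappa_x$ and $\beta=x^2$. By Borel–Cantelli and regularity, for all large $x$,
$$f_{x+1}\ge\kappa_xf_x\bigl(1-O(x^\gamma)/f_x\bigr).$$
The relative errors are summable by the first assertion. Multiplying these inequalities proves the second. ∎

### B.3 Proof of Theorem 3

By Theorem 2, Appendix B.2 applies with $w=0$. By Theorem 1(i) and Borel–Cantelli, $e_x\le x$ for all large $x$. Write $b_x=a_xY_x(\infty)$, which is finite.

**Lower bound on $b_x$.** Evaluate everything at time $T_{x+3}$. Every visit to $x+2$ has come from $x+1$, so $F_{x+2}\le Z_{x+1}$. Also
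$$a_{x+1}Y_{x+2}\le S_{x+3}\le\log2+e_{x+3}.$$
Since $\log Z_{x+1}\le a_xY_x+a_{x+1}Y_{x+2}+e_{x+1}$, Corollary 9 gives, for large $x$,
$$b_x\ge f_{x+2}-O(x)\ge c\,\Pi_{x+1}.\tag{5}$$
In particular, $b_x$ grows at least exponentially.

**Upper recursion.** Let $t=t_x(n)$, with $n$ later than the last visit to $x$. Put $s=S_x(t)$ and $\delta=x+\log(1+s)$. We have $\overline a_x/\underline a_x\le1/r_*$, so Lemma 6(a),(b) give
$$S_{x+1}(t)\le s+C\delta,\qquad b_x\le s+C\delta.$$
Lemma 6(c) at $x+1$ then gives $a_{x+1}Y_{x+1}(t)\le s+C\delta$. Consequently
$$s=a_{x-1}Y_{x-1}(t)+a_xY_{x+1}(t)\le b_{x-1}+r_{x+1}(s+C\delta).$$
After enlarging $C$, both $s$ and $b_x$ are at most $\kappa_{x+1}(b_{x-1}+C\delta)$.

Using $\log(1+s)\le\sqrt s$, we obtain
$$s\le2\kappa_{x+1}(b_{x-1}+Cx)+C^2\kappa_{x+1}^2.$$
Thus $\delta\le\log(1+b_{x-1})+O(x^\gamma)$, and
$$\frac{b_x}{\Pi_{x+1}}\le\frac{b_{x-1}}{\Pi_x}\left(1+C\,\frac{x^\gamma+\log(1+b_{x-1})}{b_{x-1}}\right).$$
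The relative errors are summable by (5). Hence $b_x/\Pi_{x+1}$ has a finite limit, which is positive by (5). This is the first assertion.

**The running maximum.** We now have
$$\log Z_x(\infty)=b_{x-1}+r_{x+1}b_{x+1}+O(x)\le C\,\Pi_{x+2}.\tag{6}$$
The range is bounded below, and
$$F_{x-1}-1\le T_x\le\sum_{y<x}(Z_y(\infty)-1).$$
Therefore $c\,\Pi_{x-2}\le\log T_x\le C\,\Pi_{x+1}$ for large $x$. Since $\Pi_{x+1}\ge\kappa_*\Pi_x$,
$$\max_{k\le n}X_k=\min\{x\ge1:\Pi_x\ge\log n\}+O(1).$$

**Backtracking.** It remains to show that the walk stays within a bounded distance of its maximum. Fix $y\ge1$. For $n\ge T_{y+1}$, put
$$R_z(n)=\frac1{a_zZ_z(n)Z_{z+1}(n)},\qquad h_n=\sum_{z=X_n}^{y-1}R_z(n),$$
where an empty sum is zero.

Suppose that $X_n=z<y$. With the counts frozen, the expected gain of $h$ from a left step is $1/(N_zZ_z)$, and so is the expected loss from a right step. Updating the counts only decreases the resistances. Thus $h$ has nonpositive drift.

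When $X_n=y$, the drift is at most $1/(N_yZ_y)\le1/(a_{y-1}Z_y^2)$ by (3). When $X_n>y$, it is zero. It follows that
$$a_{y-1}h_n+\sum_{m>Z_y(n-1)}m^{-2}$$
is a nonnegative supermartingale, with initial value at most $1/F_y$. Hence
$$\mathbb P\Bigl(F_y\ge y^4,\ \sup_na_{y-1}h_n\ge F_y^{-1/2}\Bigr)\le y^{-2}.$$
By Borel–Cantelli and Corollary 9, we have $\sup_na_{y-1}h_n<F_y^{-1/2}$ for all large $y$.

A visit to $x<y$ after $T_{y+1}$ would give $h_n\ge R_x(n)$, and therefore
$$\log Z_x(\infty)+\log Z_{x+1}(\infty)>f_y/2.$$
By (6) and Corollary 9, this requires $C\,\Pi_{x+3}\ge c\,\Pi_{y-1}$. The inequality fails at $x=y-K$ for a sufficiently large random constant $K$. So for all large $y$, the walk never visits $y-K$ after $T_{y+1}$. ∎

## C Proof of Theorem 4

### C.1 The Graphs

Let $\lambda=3/2$, and let $G_0$ be $\mathbb Z$ with weights $a_x=\lambda^x$. We will choose integers
$$0=v_0>v_1>\cdots,\qquad 0=x_0<x_1<\cdots,\qquad x_k\ge x_{k-1}+3.$$
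To obtain $G_k$ from $G_{k-1}$, add:

- a chord $\{v_k,x_k\}$ of weight $c_k=\lambda^{v_k}/4$;
- $D_k$ new leaves at $v_k$, attached by edges of weight $\lambda^{v_k-1}$.

The union $G_\infty$ is locally finite. In all these graphs, $\overline a_y=\lambda^y$ for $y\in\mathbb Z$.

At a leaf, the sum in (1) is at most $2/3$. At $y\in\mathbb Z$, the neighbor $y+1$ and a possible chord together contribute at most $2/3+1/4<1$. Therefore:

**(E)** *A set satisfying (1) contains no leaf, and it contains $y-1$ whenever it contains $y\in\mathbb Z$.*

No finite nonempty set has this property. Hence $G_\infty$ has no stable equilibrium.

For finite $k$, Lemma 7 applies to the ray to the left of $v_k$. By (E) and Theorem 1, the walk on $G_k$ tends to $+\infty$ almost surely.

Corollary 9 applies to the ray to the right of $x_k$, with $\kappa_*=3$. For $x>x_k$,
$$a_xY_x(\infty)\ge S_{x+1}(T_{x+2})\ge f_{x+1}-e_{x+1}.$$
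Since $3>\lambda$ and $e_x=O(x)$, almost surely on $G_k$,
$$Y_x(\infty)\to\infty\qquad\text{as }x\to+\infty.\tag{7}$$

### C.2 One Sweep

**Lemma 10.** Fix $G_{k-1}$, $v_k$ and $x_k$. Condition the walk on $G_k$ on any fixed finite history ending at its first visit to $v_k$, at time $\theta$. As $D=D_k\to\infty$, the probability that it visits every integer $y\ge v_k$ at or after time $\theta$ tends to one.

*Proof.* Visits and departures below are counted from time $\theta$, while $Z$ keeps its usual meaning. Constants may depend on the fixed data, but not on $D$.

For $1\le j\le k$, let $\tau_j$ be the time of the first visit to $\{x_j-1,x_j+1\}$. Call this visit a *leak* if it is made from $x_j$. Let $\sigma$ be the time of the first leak.

*Step 1: without leaks, the line is explored in order.* Put $P=[v_k,\infty)\setminus\{x_1,\dots,x_k\}$. We claim that before $\sigma$, the visited vertices of $P$ form an initial segment of $P$, and each new vertex $y>v_k$ of $P$ is entered from $y-1$.

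Argue by induction, and suppose that a new $y\in P$ is entered from $z$. The vertex $z$ is not a leaf, because a leaf is entered from its only neighbor. There are three remaining cases.

- If $z\in P$, the induction hypothesis forces $z=y-1$.
- If $z=x_j$ and $y=v_j$, then $x_j$ was entered from $x_j\pm1$. That vertex is larger than $y$, contrary to the induction hypothesis.
- If $z=x_j$ and $y=x_j\pm1$, the other of these two vertices was visited earlier, since the step is not a leak. Hence $y=x_j+1$.

This proves the claim. Since the walk tends to $+\infty$, it suffices to show that $\mathbb P(\sigma<\infty)\to0$.

*Step 2: the walk arrives with large counts.* Put $M_i=D^{2^{-i}}$ and $y_i=v_k+i$. For $0\le i\le v_1-v_k$, call a departure from $y_i$ *forward* if it goes to $y_i+1$ or along a chord.

By Step 1, before $\sigma$ these destinations remain unvisited until the first forward departure from $y_i$. Their counts are bounded by a constant until then.

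Suppose that $N_{y_i}\ge cM_i$ at the first visit to $y_i$. The probability of a forward departure before $\sigma$ among its first $\lceil M_{i+1}\rceil$ departures is then $O(M_{i+1}/M_i)=o(1)$. Outside this event, a first visit to $y_{i+1}$ before $\sigma$ has $N_{y_{i+1}}\ge c'M_{i+1}$.

The leaves give $N_{y_0}\ge cM_0$, which starts the induction. Put $M=M_{v_1-v_k+1}$, so that $M\to\infty$. With probability $1-o(1)$, for every $j$,
$$Z_{v_j}\ge M\quad\text{at every visit to }x_j\text{ before }\sigma.\tag{8}$$

*Step 3: chords are seldom used.* Fix $j$. Let $A(n)$ be $2$ plus the number of steps made from $v_j$ to neighbors other than $x_j$ between times $\theta$ and $n$.

The counts of those neighbors sum to at least $A$, and each of their edge weights is at least $2c_j$. So the probability $p$ of taking the chord from $v_j$ satisfies
$$\frac p{1-p}\le\frac{Z_{x_j}}{2A}.$$

Consider
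$$\Phi=\frac{Z_{x_j}(Z_{x_j}+1)}{A-1}.$$
Up to $\tau_j$, it changes only at departures from $v_j$. A chord step multiplies it by $1+2/Z_{x_j}$, and any other departure multiplies it by $1-1/A$. Hence $\Phi$, stopped at $\tau_j$, is a nonnegative supermartingale with bounded initial value.

With probability $1-o(1)$, it never exceeds $\sqrt M$. In that case, before $\tau_j$,
$$Z_{v_j}\ge A-1\ge Z_{x_j}^2/\sqrt M.\tag{9}$$

*Step 4: leaks are unlikely.* Before $\tau_j$, the counts of $x_j\pm1$ are bounded by a constant. Consider a visit to $x_j$ before $\sigma\wedge\tau_j$ at which $Z_{x_j}=m$ and the inequalities (8) and (9) hold. The next step is a leak with probability at most
$$\frac C{Z_{v_j}}\le\frac C{\max(M,\,m^2/\sqrt M)}.$$
Splitting the sum over $m$ at $M^{3/4}$ bounds it by $O(M^{-1/4})$. Summing over $j\le k$ completes the proof. ∎

### C.3 Choosing the Parameters

We choose the parameters together with times $0=n_0<n_1<\cdots$. Suppose that $G_{k-1}$ and $n_{k-1}$ are given, and put $\epsilon=2^{-k}$.

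We will take both $v_k$ and $x_k$ at graph distance greater than $n_{k-1}$ from $0$ in $G_{k-1}$. Since the same rule is followed at later stages, the walks on $G_{k-1}$ and $G_\infty$ have the same law up to time $n_{k-1}$.

First fix such a $v_k<v_{k-1}$. This also fixes $c_k$. Let $\theta$ be the hitting time of $v_k$.

Along a path avoiding $v_k$, the transition probabilities on $G_k$ and $G_{k-1}$ differ only at $x_k$. There the denominator increases by $c_k$. Using $\prod_i(1+z_i)\ge1+\sum_iz_i$ for $z_i\ge0$, we obtain
$$\mathbb P_{G_k}(\theta=\infty)\le\mathbb E_{G_{k-1}}\frac1{1+c_kY_{x_k}(\infty)}.$$
By (7), we can choose $x_k$ so large that this is at most $\epsilon$.

The law of the path up to $\theta$ does not depend on $D_k$. Choose $K$ with $\mathbb P(\theta\le K)\ge1-2\epsilon$. There are finitely many histories of length at most $K$. By Lemma 10, we can choose $D_k$ so that the sweep fails with probability at most $\epsilon$ after each of them.

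Since $\theta>n_{k-1}$, we can then choose $n_k$ such that
$$\mathbb P_{G_k}\bigl(\text{all of }[v_k,x_k]\text{ is visited during }(n_{k-1},n_k]\bigr)\ge1-4\cdot2^{-k}.$$
The same bound holds on $G_\infty$. By Borel–Cantelli, the walk on $G_\infty$ almost surely visits every integer infinitely often.

By Theorem 1(i), there are then arbitrarily large unsettled integers. By (E), every integer is unsettled. Each leaf therefore has an unsettled neighbor, and is also visited infinitely often. ∎

## D The Triangulated Ladder

### D.1 Proof of Proposition 5

Suppose that $I$ is nonempty, and let $x=\min I$. Put $t=t_x(n)$ and $s=S_x(t)$. As in Appendix A.2, $s\to\infty$ as $n\to\infty$. We write $\preceq$ for an inequality that holds up to an additive $O(\log s)$.

Let $t'=\max(t_{x+1}(t),t_{x+2}(t))$. The vertices below $x$ are settled, so Lemma 6(a) gives $S_x(t')=s+O(1)$. The vertex $x+3$ is adjacent to both $x+1$ and $x+2$. Two applications of Lemma 6(b) therefore give
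$$S_{x+3}(t')\preceq\max\bigl(S_{x+1}(t'),S_{x+2}(t')\bigr)\preceq s.\tag{10}$$

If $x\ge1$, then
$$S_{x+3}\ge w_{x+3}(Y_{x+1}+Y_{x+2})\ge\frac{w_{x+3}}{w_{x+2}}S_x-O(1).$$
At time $t'$, this contradicts (10).

Now let $x=0$. We have
$$S_0=4Y_1+5Y_2,\qquad S_1=4Y_0+4Y_2+w_3Y_3,$$
$$S_2=5Y_0+4Y_1+w_3Y_3+w_4Y_4.$$
At time $t_2(t')$, Lemma 6(b) gives $S_1\preceq S_2$, that is,
$$4Y_2\preceq Y_0+4Y_1+w_4Y_4.$$
By Lemma 6(a) and monotonicity, this also holds at $t'$. We evaluate everything at $t'$ from now on.

By (10), $5Y_0\le S_2\preceq S_0$. Substituting this bound gives $3Y_2\preceq4.8Y_1+w_4Y_4$. Therefore
$$\frac{S_0}{100}\le0.4Y_1+0.05Y_2\preceq0.8Y_1-0.2Y_2+w_4Y_4\le S_3-S_0.$$
This again contradicts (10). So $I$ is empty, and the walk is transient by Theorem 1(i). ∎

### D.2 The Matrix Displayed by Benaïm and Tarrès

Example 2 of [2] uses positive sequences with
$$p_{n+1}=p_n(1-\mu^n\varepsilon),\qquad q_{n+1}=q_n(1+\mu^n\eta).$$
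Its conditions imply that their limits $P,Q$ satisfy $0<P<2Q$ and $\eta(2Q-P)>\varepsilon P$.

Label the triangle $\overline{2i+1},\underline{2i+2},\overline{2i+2}$ of that example by $3,4,5$. Label its neighbors by $1,2,6,7$ in order along the ladder. With $n=2i+1$, the displayed weights are
$$a_{13}=a_{24}=a_{34}=q_n,\qquad a_{23}=p_n,\qquad a_{35}=a_{46}=p_{n+1},$$
$$a_{45}=a_{56}=q_{n+1},\qquad a_{57}=q_{n+2}.$$

Let $u$ be supported on this triangle and solve $au=1$ there. As $i\to\infty$,
$$u_3,u_5\to\frac1{2Q},\qquad u_4\to\frac{2Q-P}{2Q^2}>0.$$
It follows that
$$(au)_1,(au)_7\to\frac12,\qquad (au)_6\to1-\frac{(P-Q)^2}{2Q^2}.$$
Also $(au)_2-1=\mu^n(\varepsilon p_nu_3-\eta q_nu_4)$, which is negative for large $i$.

The weight matrix of a triangle has zero trace and positive determinant, so it has exactly one positive eigenvalue. Since $u^\top au>0$, it is negative definite on the $a$-orthogonal complement of $u$. This complement consists of the vectors with sum zero, and the matrix condition of Section 3.2 follows.

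Thus, when $P\ne Q$, the normalized vector $u$ is strictly stable for large $i$. By [2, Theorem 3], the walk with the displayed weights then localizes with positive probability.
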